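# Exact Learning of Completion-Separated LR Languages with Prefix and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Many parsers reveal whether a string is valid, can still be extended to a valid string, or cannot. Fernando, Rubin and Gopinath used these *prefix queries* to learn regular languages, and proposed extending the approach to context-free languages.

In this work, we present SPL\*, which learns a deterministic context-free language exactly from prefix and equivalence queries, under one assumption. The learner must be given finite-state rules for completing strings, whose outcomes tell inequivalent strings apart. For bracket languages, the rule "close whatever is open" suffices. The running time is polynomial in the size of a canonical LR(1) parser for the language, the size of the rules, and the lengths of the counterexamples and completions. The learner needs no parse trees and no bound on nesting depth. Its hypotheses are polynomial-time recognisers, not grammars. We also adapt the algorithm to random sampling. Finally, we show that dropping either the prefix queries or the assumption would require learning all LR(1) languages with membership queries, which to our knowledge is an open problem.

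## 1 Introduction

The input language of a program is the set of strings that its parser accepts. A model of this language helps us to test the program and to compare it with its specification. When the source code is unavailable, the model has to be learned by running the parser.

Fernando, Rubin and Gopinath [11] point out that LL and LR parsers can answer prefix queries. Their algorithm, PL\*, uses these queries to learn a finite automaton more cheaply than Angluin's L\* [3]. However, LL and LR parsers have a stack, and their languages are usually not regular.

Consider strings of balanced round and square brackets. An automaton for nesting depth $d$ needs at least $2^d$ states, although the parser is tiny. Prefix queries nevertheless expose a good deal of the stack. After `([(`, the only closing bracket allowed is `)`, then `]`, then `)`. Completing a string in this way gives it a *fingerprint*.

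In a general parser, fingerprints need not spell out the stack or show where symbols were pushed and popped. We ask whether it is enough that inequivalent strings have different fingerprints.

**Contributions.** We prove that it is. Given completion rules with this property, SPL\* identifies the language of an LR(1) parser, on strings of every length, in polynomial time (Theorem 5.5). It uses prefix queries and equivalence queries about polynomial-time recognisers. Both the number of parser states and the number of stack symbols enter the bound polynomially. To our knowledge, no earlier polynomial-time learner handles this class from string queries. We then replace equivalence queries by sampling, and give a condition under which the completion rules can be drawn at random.

Section 2 introduces our terminology, and Section 3 states the problem. Section 4 reviews earlier work. Section 5 presents and analyses the algorithm, and Section 6 discusses its limits.

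## 2 Background

### 2.1 Strings and Views

Let $A$ be a finite alphabet and $L\subseteq A^*$. We write $w_{\le j}$ for the prefix of $w$ of length $j$, and $w^R$ for the reversal of $w$. The *residual* of $u$ is $u\backslash L=\{z\mid uz\in L\}$. A *prefix query* on $u$ says whether $u$ is in $L$, is not in $L$ but has an extension in $L$, or has no extension in $L$.

**Definition 2.1 (View).** The *view* of $u$ is the set of letters $a\in A$ such that $ua$ is a prefix of a string in $L$, together with a new symbol $\dashv$ if $u\in L$.

The view costs $|A|+1$ prefix queries. It depends only on $u\backslash L$, and it determines the answer to the prefix query on $u$.

### 2.2 Parsers

We use a normal form in which each letter pops some cells and then pushes exactly one.

**Definition 2.2 (Stack Parser).** A *stack parser* $M$ consists of:

- disjoint finite sets $C\supseteq A$ of *controls* and $\Gamma$ of *cells*;
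- a bottom cell $\bot\in\Gamma$;
- a map $\delta:C\times\Gamma\to C\cup(\Gamma\setminus\{\bot\})$, with $\delta(c,\bot)\notin C$ for every $c$; and
- a map $\mathrm{out}$ from cells to subsets of $A\cup\{\dashv\}$.

Its *size* is $n=|C|+|\Gamma|$.

The stack initially holds $\bot$. A *step* on the letter $a$ starts with control $c=a$. While $\delta(c,X)$ is a control, where $X$ is the top cell, the parser pops $X$ and replaces $c$ by $\delta(c,X)$. Once $\delta(c,X)$ is a cell, the parser pushes that cell on top of $X$ and the step ends.

We write $\sigma(u)$ for the stack after reading $u$, with its top on the right. We say that $M$ is a parser *for* $L$ if, for every $u$, the map $\mathrm{out}$ sends the top of $\sigma(u)$ to the view of $u$.

Every deterministic context-free language has an LR(1) grammar [14], so the next lemma shows that the model covers all of them.

**Lemma 2.3.** *Let $L$ have a reduced LR(1) grammar $G$ whose canonical parser has state set $Q$. Then $L$ has a stack parser of size polynomial in $|G|$, $|Q|$ and $|A|$.*

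*Proof.* We use the immediate error detection of canonical LR(1) parsers [1]. After $u$ has been shifted, the top state has a non-error action on exactly the symbols in the view of $u$. On a letter in the view, the parser makes finitely many reductions and then shifts.

Divide the LR stack into *blocks* of entries pushed while processing the same letter. The initial state forms its own block. Consider a block just after its letter $a$ has been shifted. All its entries except the last were pushed by reductions and have not been popped since. The moves made after pushing such an entry therefore depended only on its state and on $a$.

No state repeats among these entries, since the parser would otherwise loop. Moreover, a block with several entries is determined by its first state and $a$. Hence there are polynomially many blocks, each of length at most $|Q|+1$.

Later steps may remove the upper part of a block. We use one cell for each block with surviving entries. It records the original block and the number of entries surviving in the block below. A control other than a letter records the current letter, the nonterminal being reduced, the number of entries still to be popped, and the number of entries surviving in the current block.

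The map $\delta$ simulates the LR parser on that block. If the letter is shifted, it pushes the new block. If the block is first exhausted, it pops the cell. Errors lead to an absorbing cell with empty view. ∎

### 2.3 Completion Strategies

**Definition 2.4 (Completion Strategy).** A *completion strategy* has a finite set of states, an initial state, and a move function computable in polynomial time. Given a state and a view, this function either stops, or supplies a letter to append and a new state.

Starting from $u$, a strategy produces a *play* $u=u_0,u_1,\dots,u_j$. Its *trace* is the sequence of views of these strings. We require every play to stop. A cap on the number of moves is one way to ensure this.

**Definition 2.5 (Separation).** A non-empty finite family $\Pi$ of strategies *separates* $L$ if any two strings with different residuals have different traces under some member of $\Pi$. It separates $L$ *up to length $\ell$* if this holds for strings of length at most $\ell$.

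**Example 2.6.** Take the languages `dyck` and `arith` of [11], without their nesting bounds.

- For `dyck`, append a closing bracket if one is allowed, and otherwise stop. The trace lists the unmatched brackets.
- For `arith`, append `)` if it is allowed, otherwise append `0` if it is allowed, and otherwise stop. The trace shows whether an operand is expected and how many parentheses are open.

In each case the trace determines the residual, so a single one-state strategy separates the language. A play from $u$ has at most $|u|+1$ moves.

### 2.4 Equivalence Queries

A *hypothesis* is a program that predicts the view of each string in polynomial time, without any oracle. It accepts the strings whose predicted view contains $\dashv$. An equivalence query returns YES if the hypothesis accepts exactly $L$, and otherwise returns a misclassified string. Our learner can use any string with a mispredicted view as a counterexample.

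## 3 Problem Statement

The learner is given an alphabet, prefix and equivalence oracles for the language $L$ of an unknown stack parser, and a family of strategies that separates $L$. It must identify $L$ in polynomial time, however the counterexamples are chosen. It is told nothing about the size of the parser or about when the parser pushes and pops.

## 4 Related Work

### 4.1 Learning Regular Languages with Prefix Information

Besides PL\* [11], Kruger, Junges and Rot [15] exploit persistent errors when learning Mealy machines. Bhattamishra, Hahn and Kanade [8] learn automata from next-symbol labels, which are our views. Bhattamishra, Blunsom and Kanade [7] show that such labels do not make passive learning easy. All of these learners have finite-state targets.

### 4.2 Learning Context-Free Languages

General context-free grammars are cryptographically hard to learn with membership queries [5]. Earlier positive results restrict the language class or strengthen the teacher, as Table 1 summarises.

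| Work | Target | Additional information |
|---|---|---|
| Ishizaka [13] | Simple deterministic grammars | None |
| Clark [10] | Congruential grammars | None |
| Mathew et al. [19] | Deterministic one-counter automata | Minimal counterexamples |
| Kumar et al. [16] | Modular visibly pushdown automata | Call and return structure |
| Sakakibara [22] | Context-free grammars | Unlabelled parse trees |
| This work | Completion-separated LR(1) parsers | Prefix queries and the strategies |

*Table 1: Query learners for non-regular languages.*

Our theorem does not subsume these results, since they do not assume separation.

### 4.3 Techniques

Learning through linear dependencies between rows of a table comes from work on multiplicity automata [6]. Liu and Moitra [18] use low rank to learn sequence distributions. These methods need bounded rank over all suffixes, which fails even for `dyck`. Taking substrings as candidate phrases, and tracing an error to a local rule, follow Ishizaka [13].

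Completion strategies resemble adaptive distinguishing sequences [17], the continuations used in parser error recovery [20], and prefix-guided fuzzing [12]. Section 5.6 uses a distinguishability condition in the style of Ron, Singer and Tishby [21], together with Broder's shared random orders [9].

## 5 Method

We first define fingerprints and prove two facts about stacks. We then describe the observation table and the learner, and prove correctness and termination. Finally, we remove the equivalence oracle and examine our assumptions.

### 5.1 Overview

SPL\* (stack PL\*) learns to predict fingerprints. While a suffix leaves the lower part of the stack untouched, fingerprints obey linear relations of small dimension. When the suffix digs into that lower part, the parser reaches a stack for which the learner can store a name in advance.

The learner cannot see which case holds. It therefore jumps to a stored string whenever the fingerprints match, and uses a linear relation otherwise. Separation makes every jump correct, including accidental ones. Once enough names are stored, the absence of a jump certifies that the linear relation applies.

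### 5.2 Fingerprints

Let $\Pi=\{\pi_0,\dots,\pi_{D-1}\}$ have $q$ states in total. Put $b=2^{|A|+1}+1$, and give each possible view $v$ a distinct code $\langle v\rangle\in\{1,\dots,b-1\}$.

**Definition 5.1 (Fingerprint).** Let $v_{g,0},v_{g,1},\dots$ be the trace of $\pi_g$ from $u$. The *fingerprint* of $u$ is the integer

$$\varphi(u)=\sum_{g=0}^{D-1}\sum_i \langle v_{g,i}\rangle\, b^{Di+g}.$$

The codes are non-zero, so two fingerprints are equal exactly when all the traces agree. The last base-$b$ digit of $\varphi(u)$ gives the view of $u$. Strings with equal stacks have equal residuals, and hence equal fingerprints. If $\Pi$ separates $L$, then

$$\varphi(u)=\varphi(u')\quad\Longrightarrow\quad \varphi(uy)=\varphi(u'y)\ \text{ for every } y. \tag{1}$$

### 5.3 Two Properties of Stacks

The notions in this subsection are used only in the analysis.

**Phrases.** A non-empty string is a *phrase of type* $(X,Y)$ if the parser, started on the one-cell stack $X$, reads it without popping $X$ and ends with the stack $XY$. There are at most $n^2$ types.

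Suppose that step $t$ of the run on $w$ pushes $Y$ onto a cell $X$. The *anchor* of this step is the time $j<t$ at which that cell $X$ was pushed, with $j=0$ for $\bot$. A set $K$ of strings *covers* the step if it contains a phrase of type $(X,Y)$ of length at most $t-j$. It covers $w$ if it covers every step of $w$.

**Lemma 5.2.**

*(a) If $K$ covers step $t$ of $w$, with anchor $j$, then $\sigma(w_{\le t})=\sigma(w_{\le j}k')$ for some $k'\in K$ with $|k'|\le t-j$.*

*(b) If $K$ does not cover $w$, then some substring of $w$ is a phrase that is shorter than every phrase of its type in $K$.*

*Proof.* The cell $X$ is the top of $\sigma(w_{\le j})$ and is not popped during steps $j+1,\dots,t$. Hence $\sigma(w_{\le t})=\sigma(w_{\le j})Y$, and the letters read in these steps form a phrase of type $(X,Y)$. Any phrase of that type has the same effect on $\sigma(w_{\le j})$, which gives (a). For (b), take the phrase of an uncovered step. ∎

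**Safe suffixes.** For a string $x$ and a non-empty string $k$, write $\sigma(xk)=\omega\tau$, where $\tau$ consists of the surviving cells pushed while reading $k$. Both parts are non-empty. We call the lowest cell of $\tau$ the *floor*.

A non-empty string $y$ is *safe* for $(x,k)$ if, when it is read after $xk$, no letter except possibly its last pops the floor. Safety depends only on $\tau$ and $y$.

**Lemma 5.3.** *For every non-empty $k$ there is a map $\beta_k:A^*\to\mathbb Q^d$, with $d\le n(1+nq)|k|$, that has the following property. If $F$ is finite and $\beta_k(x)$ lies in the span of $\{\beta_k(s)\mid s\in F\}$, then there are rationals $c_s$ such that*

$$\varphi(xky)=\sum_{s\in F}c_s\,\varphi(sky)$$

*for every $y$ that is safe for $(x,k)$.*

*Proof.* The floor is pushed at some position of $k$ and survives the rest of $k$. That position and that cell therefore determine $\tau$. So $\tau$ takes at most $n|k|$ values as $x$ varies.

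Let $c$ be a control and $z$ a state of $\pi_g$. Finish a step from control $c$ on the stack $\omega$, and then let $\pi_g$ play from state $z$, reading views through $\mathrm{out}$. If this stops with views $v_0,v_1,\dots$, put

$$B_{c,z}(\omega)=\sum_i\langle v_i\rangle\, b^{Di+g}.$$

Otherwise, put $B_{c,z}(\omega)=0$.

The vector $\beta_k(x)$ has one block for each possible value of $\tau$. The block for the actual value consists of the number $1$ followed by all the numbers $B_{c,z}(\omega)$. The other blocks are zero. This gives the stated dimension.

Fix $\tau$, a safe $y$, and a strategy $\pi_g$. Read $y$ and then let $\pi_g$ play. Until the floor is popped, everything that happens is independent of $\omega$. We take cases.

**Case 1.** The floor is never popped. Then the contribution of $\pi_g$ to $\varphi(xky)$ depends only on $\tau$ and $y$.

**Case 2.** The floor is popped during the step that produces string number $i$ of the play. By safety, the earliest possibility is $i=0$, which is the last letter of $y$. Popping the floor leaves some control $c$ facing $\omega$, with the strategy in some state $z$. The contribution of $\pi_g$ is then

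$$\alpha+b^{Di}B_{c,z}(\omega),$$

where $\alpha$, $i$, $c$ and $z$ depend only on $\tau$, $y$ and $g$. The play defining $B_{c,z}(\omega)$ stops, because it is the tail of an actual play.

Summing over $g$, we see that $\varphi(xky)$ is a linear function of the non-zero block of $\beta_k(x)$, with coefficients that depend only on $\tau$ and $y$.

Now suppose that $\beta_k(x)=\sum_s c_s\beta_k(s)$. Set $c_s$ to zero whenever $s$ has a different value of $\tau$ from $x$. The equation still holds, since the blocks are disjoint. A string that is safe for $(x,k)$ is safe for every remaining $(s,k)$, and applying its linear function gives the result. ∎

### 5.4 The SPL\* Algorithm

#### 5.4.1 The Observation Table

SPL\* works in rounds. During a round it keeps a fixed finite set $K\supseteq A$ of non-empty strings, and a list $S_k$ of strings for each $k\in K$.

- A *root* is either $\varepsilon$ or a prefix of some $sk$ with $s\in S_k$.
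- A *node* is a pair $p=(x,k)$, where $x$ is a root and $k\in K$. We also write $p$ for the string $xk$, and we store $\varphi(p)$.
- The *references* of $p$ are $F(p)=\{s\in S_k\mid |s|\le|x|\}$.
- Each node has its own set $E(p)$ of *tests*, initially empty.

Tests are kept separately because a suffix may be safe for one node and unsafe for another. The *system* of $p=(x,k)$ is the following set of linear equations in unknowns $c_s$:

$$\varphi(xke)=\sum_{s\in F(p)}c_s\,\varphi(ske),\qquad e\in E(p). \tag{2}$$

The table is *consistent* if every system has a rational solution. In that case, we choose a solution $(c_{p,s})$ for each node by Gaussian elimination.

A *chain* in $S_k$ is a subsequence, in order of insertion, whose lengths are non-decreasing.

#### 5.4.2 Constructing a Hypothesis

**Definition 5.4 (Predicted Fingerprint).** For a node $p=(x,k)$ and a string $y$, define $H(p,y)$ by the first rule that applies.

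1. **Lookup.** If $y=\varepsilon$, then $H(p,y)=\varphi(p)$.
2. **Jump.** Suppose that $y=y_1y_2$, with both parts non-empty, and that some node $p'$ satisfies $\varphi(p')=H(p,y_1)$ and $|p'|\le|py_1|$. Take the shortest such $y_1$ and the first such $p'$ in a fixed order. Then $H(p,y)=H(p',y_2)$.
3. **Combine.** Otherwise, write $y=ay'$ with $a\in A$. Then
$$H(p,y)=\sum_{s\in F(p)}c_{p,s}\,H\big((sk,a),\,y'\big).$$

Each $(sk,a)$ is a node. Every recursive call replaces $y$ by a shorter substring, and no call increases $|py|$.

For a non-empty string $w=aw'$, the hypothesis computes $H((\varepsilon,a),w')$ and decodes its last base-$b$ digit as a view. If the value cannot be decoded, it predicts the empty view. The view of $\varepsilon$ is stored directly.

#### 5.4.3 The Learner

Given a counterexample $w$, call a pair $(p,y)$ *admissible* if $p$ is a node, $y$ is a substring of $w$, and $|py|\le|w|$. Call it *wrong* if $H(p,y)\ne\varphi(py)$. The learner can check this with prefix queries.

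```
Algorithm 1: The SPL* algorithm
Input: alphabet A, strategies Π, prefix oracle, equivalence oracle

 1  K ← A
 2  for r = 1, 2, 3, ... do
 3      empty every list S_k and every set E(p)
 4      repeat
 5          construct the hypothesis and ask an equivalence query
 6          if the answer is YES, return the hypothesis
 7          for the counterexample, find a wrong admissible pair
                (p, y) with y shortest, and write p = (x, k)
 8          add y to E(p)
 9          if the system of p has no solution, append x to S_k
10      until some S_k contains a chain of r·|k| strings
11      for each s in that chain and each e in E((s, k)),
            add every non-empty substring of ske to K
```

The table is consistent whenever line 5 is reached. After line 9 appends $x$, the system of $p$ is solved by $c_x=1$ with all other coefficients zero. Adding references preserves solvability, and new nodes have no tests.

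### 5.5 Correctness and Termination of SPL\*

**Theorem 5.5.** *Let $L$ have a stack parser of size $n$, and let $\Pi$ be a family of completion strategies, with $q$ states in total, that separates $L$. Without being given $n$, SPL\* terminates and returns a hypothesis that accepts exactly $L$.*

*At every point, its running time is polynomial in $n$, $q$, $\ell$ and $m$. Here $\ell\ge1$ bounds the lengths of the counterexamples received so far, and $m$ bounds the number of moves in a play from any string of length at most $2\ell$. Each hypothesis runs in time polynomial in these parameters and its input length.*

*If all counterexamples have length at most $\ell$, then termination and the time bounds need separation only up to length $\ell$.*

We prove three lemmas first.

**Lemma 5.6.** *Line 7 always finds a pair $(p,y)$, with $p=(x,k)$. Moreover:*

*(a) the current coefficients of $p$ violate equation (2) for $e=y$; and*

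*(b) if $K$ covers $xky$, then $y$ is safe for $(x,k)$.*

*Proof.* The counterexample $w$ is non-empty, say $w=aw'$. Its view is mispredicted, so the admissible pair $((\varepsilon,a),w')$ is wrong.

Let $(p,y)$ be a wrong admissible pair with $y$ shortest. Then $y\neq\varepsilon$. Every recursive call in Definition 5.4 is to an admissible pair with a shorter second component, so it returns a true fingerprint.

Suppose that the jump rule was used. Then $\varphi(py_1)=\varphi(p')$, and both strings have length at most $|w|$. By (1),

$$\varphi(py)=\varphi(p'y_2)=H(p,y),$$

which is a contradiction. So the combine rule was used, and

$$\varphi(xky)\ne H(p,y)=\sum_{s\in F(p)}c_{p,s}\,\varphi(sky).$$

This proves (a).

For (b), suppose that $K$ covers $xky$ but $y$ is not safe. Then the floor is popped by the last letter of some non-empty proper prefix $y_1$ of $y$. That step has an anchor $j\le|x|$. By Lemma 5.2(a), there is a $k'\in K$ with

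$$\sigma(xky_1)=\sigma(x_{\le j}k')\qquad\text{and}\qquad |x_{\le j}k'|\le|xky_1|.$$

The roots are prefix-closed, so $p'=(x_{\le j},k')$ is a node. It satisfies $\varphi(p')=\varphi(py_1)=H(p,y_1)$. Hence the jump rule applied, which we have already excluded. ∎

This is the only place where separation is used.

**Lemma 5.7.** *Every round is finite. During round $r$, each list $S_k$ has at most $r\ell^2$ members, there are at most $|K|(1+r\ell^3|K|)$ nodes, and each node has at most $r\ell^2+1$ tests.*

*Proof.* Every test $e$ of a node $p$ satisfies $|pe|\le\ell$. It follows that members of $K$ have length at most $\ell$, and that $|sk|<\ell$ for $s\in S_k$.

Members of $S_k$ with the same length form a chain. So there are at most $r|k|\le r\ell$ of each length, and at most $r\ell^2$ altogether. Each contributes at most $\ell$ non-empty roots, which gives the bound on nodes.

Associate with a test $e$ of $p=(x,k)$ the vector

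$$\big(\varphi(xke),\ (\varphi(ske))_{s\in F(p)}\big).$$

When a test is added, the linear function $(1,(-c_{p,s})_s)$ vanishes on the vectors of all earlier tests. By Lemma 5.6(a), it does not vanish on the new one. Enlarging $F(p)$ only adds coordinates, so these vectors remain linearly independent. Hence $|E(p)|\le|F(p)|+1$.

Finally, we must allow counterexamples of unbounded length. Every infinite sequence of natural numbers has an infinite non-decreasing subsequence, so no list can grow forever within a round. The numbers of nodes and tests are therefore finite. Each counterexample adds a new test, so the round is finite. ∎

**Lemma 5.8.** *If round $r>n(1+nq)$ reaches line 11, then it adds to $K$ a phrase that is shorter than every phrase of its type previously in $K$.*

*Proof.* Let $s_1,\dots,s_N$ be the chain, where $N=r|k|$. Suppose that $K$ covers every string $s_ike$ with $e\in E((s_i,k))$. By Lemma 5.6(b), each such $e$ is safe for $(s_i,k)$.

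When $s_i$ was appended, the system of $(s_i,k)$ had no solution. Its references included $s_1,\dots,s_{i-1}$, because these were inserted earlier and are no longer than $s_i$. By Lemma 5.3, $\beta_k(s_i)$ is not in the span of $\beta_k(s_1),\dots,\beta_k(s_{i-1})$.

We thus have $r|k|$ independent vectors in a space of dimension at most $n(1+nq)|k|$, which is impossible. So some string used in line 11 is not covered, and Lemma 5.2(b) applies. ∎

*Proof of Theorem 5.5.* For each of the at most $n^2$ types, consider the length of its shortest phrase in $K$, taken to be infinite if there is none. By Lemma 5.8, every completed round after the first $n(1+nq)$ lowers one of these lengths to a positive integer. This can happen only finitely often, and each round is finite. So SPL\* terminates. It returns only on the answer YES, so its output is correct.

All finite phrase lengths are at most $\ell$. The number of rounds so far is therefore at most

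$$R=n(1+nq)+n^2\ell+1.$$

In round $r$, line 11 uses at most $r\ell(r\ell^2+1)$ strings, each with at most $\ell^2$ non-empty substrings. Hence

$$|K|\le|A|+2R^3\ell^5.$$

The number of strings added in a round does not depend on the current size of $K$, so the growth does not compound. By Lemma 5.7, the numbers of nodes, tests and equivalence queries are polynomial.

The learner computes fingerprints only for strings of length at most $2\ell$. Each costs $O(q(m+1)|A|)$ prefix queries and has $O(q(m+1)|A|)$ bits. The systems (2) can therefore be solved in polynomial time, with coefficients of polynomial bit length.

On an input $w$, dynamic programming computes $H(p,y)$ for all nodes $p$ and substrings $y$ of $w$. It remains to bound the numbers involved. Let $\Delta$ be a common denominator of all coefficients, let $\Lambda\ge1$ bound every sum $\sum_s|c_{p,s}|$, and let $\Phi$ bound the fingerprints of the nodes. Induction on $|y|$ shows that $\Delta^{|y|}H(p,y)$ is an integer and that $|H(p,y)|\le\Lambda^{|y|}\Phi$. So all values have polynomial bit length. This bounds the cost of both the hypothesis and line 7. ∎

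**When separation fails.** If $\Pi$ does not separate $L$, the analysis can break only when line 7 finds a wrong pair computed by the jump rule. In that case $py_1$ and $p'$ have equal fingerprints, but some $\pi_g$ distinguishes $py_1y_2$ from $p'y_2$. The learner can add the strategy "append $y_2$, then follow $\pi_g$" and restart. The new strategy distinguishes two residuals that were previously confused.

For a regular language with $N$ residuals, this happens at most $N-1$ times. Such a language has a stack parser of size at most $N+|A|+1$ that never pops. Starting from the strategy that stops immediately, this variant therefore learns every regular language in polynomial time, with no separation assumption.

### 5.6 SPL\* without an Equivalence Oracle

**Corollary 5.9.** *Let $\mu$ be any distribution on strings of length at most $\ell$, and suppose that $\Pi$ separates $L$ up to length $\ell$. Using prefix queries and unlabelled samples from $\mu$, we can find a hypothesis with the following guarantee. With probability at least $1-\delta$, the strings having a prefix whose view is mispredicted have $\mu$-probability at most $\epsilon$. The time is polynomial in $n$, $q$, $\ell$, $m$, $1/\epsilon$ and $\log(1/\delta)$.*

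*Proof.* Following Angluin [4], replace the $i$th equivalence query by $\lceil\epsilon^{-1}(\ln(1/\delta)+i\ln2)\rceil$ samples. Check the predicted view of every prefix of every sample, and use any error as a counterexample. A hypothesis with error above $\epsilon$ passes with probability at most $\delta2^{-i}$. Summing over $i$ proves the guarantee, and Theorem 5.5 bounds the time. ∎

If the samples come from a prefix-guided sampler, as in [11], the procedure needs no examples. The strategies can also be generated automatically when a random one is sufficiently informative.

**Corollary 5.10.** *Suppose that we can efficiently sample strategies having at most $m+1$ states and making at most $m$ moves. Suppose also that, for any two strings of length at most $\ell$ with different residuals, a sampled strategy gives different traces with probability at least $\gamma$. Then*

$$D=\left\lceil\gamma^{-1}\big(2\ell\ln(|A|+1)+\ln(1/\delta)\big)\right\rceil$$

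*independent strategies separate $L$ up to length $\ell$ with probability at least $1-\delta$. Learning on strings of length at most $\ell$, exactly or as in Corollary 5.9, then takes time polynomial in $1/\gamma$ and the other parameters.*

*Proof.* There are at most $(|A|+1)^{2\ell}$ pairs of strings. A pair with different residuals survives all $D$ strategies with probability at most $e^{-\gamma D}$. Apply the union bound. ∎

For example, draw a random order on $A$, and append the first allowed letter for up to $\ell$ moves. For `dyck`, both closing brackets precede both opening brackets with probability $1/6$, so $\gamma\ge1/6$.

Alternatively, draw an independent order for each move. The play from any string is then a uniform random walk through allowed letters. By the coupling inequality, we may take $\gamma$ to be any lower bound on the total variation distance between the traces of such walks from strings with different residuals.

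### 5.7 The Role of Each Assumption

Let *Problem P* be the task of PAC learning all stack parsers, under arbitrary distributions, in polynomial time with membership queries and a known size bound. By Lemma 2.3, this includes all canonical LR(1) parsers. To our knowledge, Problem P is open.

**Proposition 5.11.**

*(a) A deterministic learner using only prefix queries needs $2^{\Omega(n)}$ queries for exact identification in the worst case, even when given a separating one-state strategy.*

*(b) A polynomial-time PAC learner for all stack parsers that uses prefix queries would solve Problem P.*

*(c) So would a polynomial-time PAC learner that uses membership queries, for parsers separated by a given one-state strategy whose plays from $u$ have $O(n+|u|)$ moves.*

*Proof.* (a) We adapt Angluin's password argument [2]. For $z\in\{0,1\}^N$, let

$$L_z=\{x\#x^R\mid x\in\{0,1\}^*\}\cup\{z\#z^R!\}.$$

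A parser of size $O(N)$ pushes $x$ while comparing it with $z$, and remembers the result while matching $x^R$. Use the strategy that appends $\#$ if allowed, otherwise appends an allowed bit, and otherwise stops. Its trace determines the residual.

Every prefix query except $z\#z^R!$ has the same answer for $L_z$ as for $\{x\#x^R\mid x\in\{0,1\}^*\}$. An adversary giving the latter answers excludes at most one $z$ per query, so $2^N-1$ queries are needed.

(b) We use padding, as in [7]. For a new letter $\#$, the language $L\cup A^*\#$ has a parser of size $n+O(1)$. Every string in $A^*$ can be extended to a member, so each prefix query can be answered with at most one membership query to $L$. Learning this language under a distribution on $A^*$ learns $L$.

(c) Introduce new letters for $\#$, for the cells (numbered up to the size bound), and for two bits. For a string $z$ of $N$ such bits, put

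$$L^z=L\cup\{u\,\#\,\sigma(u)^R\,z\mid u\in A^*\}.$$

After $\#$, a parser for $L^z$ demands its stack one cell at a time, and then demands $z$. It has size $O(n+N)$. Use the strategy that appends $\#$ if allowed, otherwise appends the unique allowed letter, and otherwise stops. Its trace reveals either the stack or the forced remainder of the string. It therefore separates $L^z$, in at most $|u|+N+2$ moves.

Run the assumed learner on examples for $L$, answering NO to every membership query outside $A^*$. Stop it at its time bound $T$. For uniformly random $z$, these answers disagree with $L^z$ only if some query ends in $z$, which has probability at most $T2^{-N}$. Since $T$ is polynomial, a polynomially large $N$ makes this smaller than the permitted failure probability. The resulting hypothesis approximates $L$ on $A^*$. ∎

## 6 Discussion

### 6.1 The SPL\* Algorithm

PL\* uses prefix information to avoid asking about dead strings. SPL\* uses it to make experiments follow the stack. One strategy generates a suitable suffix for every string, and its outcome still depends linearly on a small vector determined by the lower stack.

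The result has limits. We have not proved that every deterministic context-free language is efficiently learnable, and Proposition 5.11(b) shows that doing so would solve Problem P. The size parameter refers to a parser whose top cell determines the view, which can be much larger than the grammar. The output is a recogniser rather than a grammar. Finally, our polynomial bounds have high degree, and we have not evaluated the algorithm experimentally.

### 6.2 Future Work

It would be useful to find syntactic conditions on LR grammars that guarantee a small separating family, and to bound the number of restarts for non-regular languages. Another question is when a learned recogniser can be converted into a small grammar. An implementation could also construct nodes on demand and retain its table between rounds.

## 7 Conclusion

We have shown that prefix and equivalence queries suffice to learn an LR(1) language exactly in polynomial time, provided that the learner has completion strategies that separate its residuals. The learner needs neither parse trees nor a nesting bound, and sampling can replace equivalence queries when approximate learning is enough. For these parsers, this extends learning with prefix queries from regular languages to deterministic context-free languages.

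## References

1. A. Aho, M. Lam, R. Sethi and J. Ullman. *Compilers: Principles, Techniques, and Tools*, 2nd edition. 2006.
2. D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control* 51, 1981.
3. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75, 1987.
4. D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.
5. D. Angluin and M. Kharitonov. When won't membership queries help? *JCSS* 50, 1995.
6. A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *JACM* 47, 2000.
7. S. Bhattamishra, P. Blunsom and V. Kanade. Hardness of learning regular languages in the next symbol prediction setting. arXiv:2510.18634, 2025.
8. S. Bhattamishra, M. Hahn and V. Kanade. Automata learning and identification of the support of language models. *ICLR*, 2026.
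9. A. Broder. On the resemblance and containment of documents. *SEQUENCES*, 1997.
10. A. Clark. Distributional learning of some context-free languages with a minimally adequate teacher. *ICGI*, 2010.
11. E. Fernando, S. Rubin and R. Gopinath. Example-free learning of regular languages with prefix queries. arXiv:2504.02170, 2025.
12. R. Gopinath, B. Bendrissou, B. Mathis and A. Zeller. Fuzzing with fast failure feedback. arXiv preprint, 2020.
13. H. Ishizaka. Polynomial time learnability of simple deterministic languages. *Machine Learning* 5, 1990.
14. D. Knuth. On the translation of languages from left to right. *Information and Control* 8, 1965.
15. L. Kruger, S. Junges and J. Rot. Error-awareness accelerates active automata learning. arXiv:2602.21674, 2026.
16. V. Kumar, P. Madhusudan and M. Viswanathan. Minimization, learning, and conformance testing of Boolean programs. *CONCUR*, 2006.
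17. D. Lee and M. Yannakakis. Testing finite-state machines: state identification and verification. *IEEE Transactions on Computers* 43, 1994.
18. A. Liu and A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.
19. P. Mathew, V. Penelle and A. V. Sreejith. Learning deterministic one-counter automata in polynomial time. *LICS*, 2025.
20. J. Röhrich. Methods for the automatic construction of error correcting parsers. *Acta Informatica* 13, 1980.
21. D. Ron, Y. Singer and N. Tishby. On the learnability and usage of acyclic probabilistic finite automata. *JCSS* 56, 1998.
22. Y. Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science* 76, 1990.
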